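# Ground Segments for Satellite Federated Edge Learning: Station Placement and a Capacity Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—In satellite federated edge learning, laser links turn each orbit into a ring whose satellites hold the same model. The ring can therefore reach the ground whenever one of its satellites can. FedMega exploits this, but it takes the ground stations as given and leaves the waiting time as a free term of its latency. We ask how many stations remove this term, and where they should stand. Let $G_k$ be the least number of stations that keep every ring within angle $\theta$ of $k$ stations at all times. For every compact set $I$ of inclinations, we prove that $\theta G_k/k$ converges as $\theta\to0$ and $k\to\infty$, at arbitrary relative rates. The limit is $\sqrt{\pi/8}$ times the expected measure of the Brownian image of $\sin^2 I$. Away from equatorial and polar inclinations, the same quantity at resolution $\theta$ determines $G_k$ for every $k$ within a factor $O(\log\log(1/\theta))$, whereas general rounding methods lose a logarithm. No constant factor is possible. For a single Walker shell we find $G_k$ exactly. At $53^\circ$ inclination, seven stations give the 300-satellite FedMega constellation uninterrupted access.

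## I. Introduction

Low-earth-orbit (LEO) constellations collect more data than they can send to the ground. This makes it attractive to train on board and to exchange only models. Shi et al. [1] proposed FedMega for this form of federated edge learning (FEEL). The satellites of an orbit first average their models by ring all-reduce. A maximum-flow scheduler then splits the orbit's model among all ground stations (GSs) that see the ring.

This architecture changes the geometry of ground access. A GS need not be close to any particular satellite. It only has to be close to a great circle, and the number of such GSs governs the download rate. We study the ground segment that this geometry calls for.

### A. Challenges and Related Works

*1) Challenges for Ground Access:* The round latency in [1] contains a waiting time $t_{\rm wait}$ and a download time $t_{\rm down}$, both of which depend on the GS locations. The Earth turns under the orbital planes, so a placement must work at every phase of the rotation. A constellation may also have several shells, and a GS that suits one inclination gives only partial help to another.

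*2) Recent Studies for Ground Segments:* Intra-orbit relaying was used for satellite FEEL in [2], where performance was found to depend on the GS location. Scheduling around given contacts was studied in [3]. Kim et al. [4] optimize GS locations numerically and observe a strong influence of inclination. The strip that a dense orbit keeps in view is the classical street of coverage [5].

*3) Related Studies on Covering:* Jiang and Polyanskii [7] proved Fejes Tóth's conjecture [6] that zones covering a sphere have total width at least $\pi$. This settles our problem when one link is required and all inclinations occur. Fractional coverings by planks were studied in [8]. Carbery, Soria and Vargas [9] considered covering concentric circles by strips of arbitrarily small total width. They found that the critical dimension of the set of radii is $1/2$, and the exponent $1/2$ below has the same origin.

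Fractional coverings can be rounded with $\varepsilon$-nets [10], [11], at a logarithmic loss. Unbounded losses are known for lines through specially constructed finite point sets [12], [13].

*4) Limitations of Existing Studies:* Numerical placement gives no scaling law. The zone theorem concerns a single covering of the whole sphere, and a dimension threshold does not count stations. General rounding loses a factor $\log(1/\theta)$ for one link, and its usual analysis needs $k\gg\log(1/\theta)$ to preserve the leading constant. To our knowledge, the number of GSs required by a general set of inclinations has not been characterized.

### B. Contributions

We associate with each set $I$ of inclinations a capacity $\mathcal C(I)$, in the sense of potential theory, and prove the following.

1. **An exact law.** As $\theta\to0$ and $k\to\infty$, however slowly, $\theta G_k/k\to\mathcal C(I)$. An explicit latitude profile attains the limit.
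2. **Every number of links.** For inclinations bounded away from $0$ and $\pi/2$, capacity determines $G_k$ within a factor $O(\log\log(1/\theta))$, uniformly in $I$ and $k$.
3. **A loss is unavoidable.** For $k=1$, explicit finite sets of inclinations need a factor $\Omega(\log\log\log(1/\theta))$ more GSs than capacity predicts.
4. **A single shell.** We give the exact optimum and evaluate it for the constellation of [1].

### C. Organization and Notations

Section II formulates the problem and Section III describes the placements. Section IV states their guarantees, Section V gives numerical examples, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Angles are in radians unless marked otherwise. The symbol $|\cdot|$ denotes absolute value, measure or total mass. The closed $\theta$-neighborhood of $I$ in $[0,\pi/2]$ is $I_\theta$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

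## II. System Model

### A. Rings and Ground Stations

We identify the Earth with the unit sphere. A ring is a great circle, described by its inclination $i\in[0,\pi/2]$ and the longitude $x$ of its northernmost point. A retrograde inclination $i$ is replaced by $\pi-i$. The ring has unit normal $\mathbf n=(\sin i\cos x,\sin i\sin x,-\cos i)$. For a GS $\mathbf g$ at longitude $\xi$ and latitude $\lambda$,

$$
\begin{aligned}
\langle\mathbf n,\mathbf g\rangle&=\sin i\cos\lambda\cos(x-\xi)-\cos i\sin\lambda\\
&=\sin(i-\lambda)-2\sin i\cos\lambda\sin^2\tfrac{x-\xi}{2}.
\end{aligned}\tag{1}
$$

The GS *serves* the ring if it lies within angle $\theta$ of it, that is, if $|\langle\mathbf n,\mathbf g\rangle|\le\sin\theta$. Antipodal GSs serve the same rings, so in lower bounds we take $\lambda\ge0$.

For Earth radius $R_E$, altitude $h$, minimum elevation $\phi_e$, and $K>\pi/\psi$ equally spaced satellites per orbit, put

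$$
\psi=\arccos\Big(\frac{R_E\cos\phi_e}{R_E+h}\Big)-\phi_e,\qquad
\psi'=\arccos\frac{\cos\psi}{\cos(\pi/K)}.\tag{2}
$$

A link to some satellite of the ring requires service with $\theta=\psi$. It is guaranteed by service with $\theta=\psi'$, by the spherical Pythagorean theorem [5]. For dense rings, with $K\psi\to\infty$, we have $\psi'/\psi\to1$.

### B. The Placement Problem

The longitude $x$ of each ring moves at a constant nonzero speed $\omega$, about one turn per day. Each ring therefore takes every value of $x$. For a nonempty compact set $I$ of inclinations, define

$$
G_k(I,\theta)=\text{least number of GSs such that each ring with } i\in I \text{ is served by at least } k \text{ of them}.
$$

GSs may stand anywhere and may share a site. The physical requirement lies between $G_k(I,\psi)$ and $G_k(I,\psi')$.

As in [1], satellites and GSs may hold several links at once. Suppose that each link has rate at least $\gamma$, that the ground lines are not a bottleneck, and that link set-up time is ignored. With $k$-fold service, the FedMega scheduler drains every unfinished orbit at rate at least $k\gamma$. Hence $t_{\rm wait}=0$, and $t_{\rm down}$ is at most the model size divided by $k\gamma$, rounded up to a slot.

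### C. Capacity of a Set of Inclinations

Let $B$ be a standard real Brownian motion. Define

$$
\mathcal C(I)=\sqrt{\pi/8}\;\mathbb E\,\big|\{B(\sin^2 i):i\in I\}\big|.\tag{3}
$$

This set function is monotone and subadditive. By path continuity and dominated convergence, $\mathcal C(I_\eta)\to\mathcal C(I)$ as $\eta\to0$. The mean range of $B$ over a time $t$ is $\sqrt{8t/\pi}$, so

$$
\mathcal C([i_1,i_2])=\sqrt{\sin^2 i_2-\sin^2 i_1}.\tag{4}
$$

The connection between Brownian images and Riesz $1/2$-capacity is classical [14].

## III. Inclination-Aware Ground Segment Design

### A. Design Principles

Let $\kappa(s)=\frac{2}{\pi\sqrt s}$ for $s>0$, and $\kappa(s)=0$ otherwise. Two observations guide the design.

1. **Latitude determines contact time.** For small $\theta$, a GS at latitude $\lambda<i$ serves a ring for a fraction close to $\theta\kappa(\sin^2 i-\sin^2\lambda)$ of the day. Up to a constant, $\kappa(s)$ is the density of $B(s)$ at zero, which explains (3).
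2. **Longitudes must be coordinated.** A large mean contact time does not exclude outages. We therefore deploy GSs in groups that serve whole regions of rings without gaps.

### B. Proposed Placements

*1) One Shell:* For $I=\{i\}$, space the GSs equally on the parallel of latitude $i-\theta$.

*2) Many Links:* Thicken $I$ slightly, and give the latitudes up to $\lambda$ about $(k/\theta)\,\mathcal C(I\cap[0,\lambda])$ GSs. Concentrate them on finitely many parallels, with equal spacing on each. Appendix C specifies the discretization.

*3) One Link and Arbitrary Shells:* A *fence* with center $\mathbf g$ and width $w\ge\theta$ consists of $\lceil\pi w/\theta\rceil\le5w/\theta$ equally spaced GSs on the circle of angular radius $\arcsin\min(w,1)$ about $\mathbf g$. Every ring with $|\langle\mathbf n,\mathbf g\rangle|\le w$ meets this circle and is therefore served. We combine fences of many widths, for $I\subset(0,\pi/2)$.

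**The tree.** Choose $L$ with $4^{-L-1}<\theta\le4^{-L}$. The *nodes* of level $j\in\{0,\dots,L\}$ are the intervals $[2a4^{-j},2(a+1)4^{-j})$, $a\in\mathbb Z$, that meet $I$. Write $\ell(Q)$ for the level of $Q$, put $\lambda_Q=\min(Q\cap I)$, and let $Q\wedge Y$ be the smallest node containing $Q$ and $Y$.

A *partition* of a node $R$ is a family $\mathcal Y$ of disjoint nodes inside $R$ that covers $R\cap I$. For measures on $\mathcal Y$, define

$$
U_R^\rho(Y)=\sum_{Y\subseteq P\subseteq R}2^{\ell(P)}\rho(P),\qquad
[\rho,\rho']=\sum_{Y\in\mathcal Y}U_R^\rho(Y)\rho'(Y).
$$

The form $[\cdot,\cdot]$ is symmetric. If $\rho$ minimizes $[\rho,\rho]$ among probability measures, with minimum $e$, then

$$
U_R^\rho\equiv e.\tag{5}
$$

Indeed, optimality gives $U_R^\rho\ge e$, with equality on the support. The potential of an uncharged $Y$ is at most that of any charged member of $\mathcal Y$ below its smallest ancestor of positive mass.

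**The stages.** Apply (5) to the root and the level-$L$ partition, and put $m=\rho/e$. Call a node $P$ *heavy* if $2^{\ell(P)}m(P)\ge1/(2L+2)$. Let $\Phi(Q)$ be the sum of $2^{\ell(P)}m(P)$ over heavy $P\supseteq Q$. By (5), $\Phi\ge1/2$ at level $L$.

Let $\mathcal Y_0$ consist of the root. For $s\ge1$, let $\mathcal Y_s$ consist of the maximal nodes with $\Phi\ge\frac12-2^{-s-1}$. These nodes are heavy, the partition $\mathcal Y_s$ refines $\mathcal Y_{s-1}$, and

$$
U_R^m(Y)\ge2^{-s-1}\qquad(Y\in\mathcal Y_s,\ Y\subseteq R\in\mathcal Y_{s-1}).\tag{6}
$$

**Cells and captures.** Divide the circle of longitudes into $2^{\ell(Y)+3}$ equal arcs, starting at zero. A *cell* of $Y$ is the set of rings with $i\in Y\cap I$ and $x$ in one of these arcs. The stage-$s$ cells are those of the nodes in $\mathcal Y_s$. Each lies in a unique *parent* cell of stage $s-1$.

For nodes $Q,Y$ and $j=\ell(Q\wedge Y)$, put

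$$
a(Q,Y)=\begin{cases}2^j,&\lambda_Q\le\lambda_Y\text{ and }\ell(Y)\ge2\ell(Q)-j,\\0,&\text{otherwise.}\end{cases}
$$

The *$Q$-fence at $\xi$* has center $(\xi,\lambda_Q)$ and width $A4^{-\ell(Q)}$, where $A$ is a large constant. If $a(Q,Y)>0$, it *captures* the cell of $Y$ whose arc starts at $x_0$ when

$$
x_0-\xi\in[\sigma,\sigma+\delta],\qquad
\sigma=\arccos\frac{\tan\lambda_Q}{\tan\lambda_Y},\qquad
\delta=a(Q,Y)4^{-\ell(Q)}.\tag{7}
$$

> **Algorithm 1: Multiscale fence placement.**
>
> No cell is captured at stage $0$. For $s=1,\dots,\lceil\ln L\rceil$ and each $R\in\mathcal Y_{s-1}$:
>
> 1. Let $Y$ range over the nodes of $\mathcal Y_s$ in $R$, and $Q$ over these nodes and their ancestors up to $R$. Minimize $\sum_Qz_Q$ subject to $z\ge0$ and $\sum_Qa(Q,Y)z_Q\ge1$ for all $Y$.
> 2. For each $Q$, draw candidate $Q$-fences from an independent Poisson process of rate $sz_Q4^{\ell(Q)}$ in $\xi$. Mark as captured the stage-$s$ cells under $R$ that some candidate captures.
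> 3. Build a candidate only if it captures such a cell whose parent was not captured at stage $s-1$.
>
> Finally, for each uncaptured cell of a last-stage node $Y$, build a $Y$-fence that captures it.

### C. Advantages of the Multiscale Placement

Sampling at random and repairing the remainder is a classical method [16]. Here the repair takes place inside the tree of inclinations. Later stages act locally, so almost all their candidates can be discarded. The main loss occurs in step 1, and we show that it is logarithmic in the depth $L$.

## IV. Analysis of the Number of Ground Stations

We begin with a single shell, such as a Walker Delta constellation.

**Proposition 1 (One Shell).** *If $\theta<i<\pi/2-\theta$, then for every $k\ge1$,*

$$
G_k(\{i\},\theta)=\left\lceil\frac{k\pi}{2\arcsin\sqrt{\sin\theta/(\sin i\cos(i-\theta))}}\right\rceil.\tag{8}
$$

*Equal spacing on the parallel $i-\theta$ attains this number.*

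*Proof:* See Appendix B.

**Theorem 1 (Capacity Law).** *For every nonempty compact $I\subseteq[0,\pi/2]$,*

$$
\lim_{\theta\to0,\;k\to\infty}\frac{\theta\,G_k(I,\theta)}{k}=\mathcal C(I).
$$

*No relation between $k$ and $\theta$ is required.*

*Proof:* See Appendix C.

**Remark 1.** For a band of inclinations, (4) gives $G_k\sim(k/\theta)\sqrt{\sin^2 i_2-\sin^2 i_1}$. For $I=[0,\pi/2]$, the zone theorem [7] gives $G_1=\lceil\pi/(2\theta)\rceil$, attained on half of the equator, whereas $G_k\sim k/\theta$. Repeating the best single covering thus wastes a factor $\pi/2$. This also shows that the condition $k\to\infty$ cannot be dropped.

A fixed finite set has zero capacity, and its requirement grows more slowly than $1/\theta$. The next theorem covers such sets, and it allows $I$ to depend on $\theta$.

**Assumption 1 (Margin).** For a fixed $\eta_0>0$, the set $I$ lies in $[\eta_0,\pi/2-\eta_0]$, and $\theta$ is sufficiently small in terms of $\eta_0$. Implied constants depend only on $\eta_0$.

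**Theorem 2 (Every Number of Links).** *Under Assumption 1, for every $k\ge1$,*

$$
\frac{k\,\mathcal C(I_\theta)}{\theta}\;\lesssim\;G_k(I,\theta)\;\lesssim\;\frac{k\,\mathcal C(I_\theta)}{\theta}\,\log\log\frac1\theta .
$$

*Algorithm 1 always serves every ring, and its expected number of GSs obeys the upper bound for $k=1$.*

*Proof:* See Appendix D.

**Theorem 3 (No Constant Factor).** *For every sufficiently small $\theta$, there is a finite set $I\subset[\pi/4,\pi/3]$ with*

$$
G_1(I,\theta)\gtrsim\frac{\mathcal C(I_\theta)}{\theta}\,\log\log\log\frac1\theta .
$$

*Proof:* See Appendix E.

**Remark 2.** The worst-case loss for one link thus lies between a triple and a double logarithm. We do not determine its exact order.

The next statement describes the waiting time when there are too few GSs.

**Corollary 1 (Waiting Time).** *Under Assumption 1, there is a constant $c>0$ such that every placement of $G\le c\,\mathcal C(I_\theta)/\theta$ GSs leaves some ring an outage of duration at least $\pi/(2G\omega)$. For every $G$, an equatorial placement limits all outages to $\pi/(G\omega)$.*

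*Proof:* See Appendix D.

Below the capacity threshold, knowledge of the inclinations can therefore improve the worst outage by a factor of at most two. With $O(\log\log(1/\theta))$ times the threshold number of GSs, it removes outages altogether.

## V. Numerical Examples

We evaluate the formulas for the $300/6/1$ constellation of [1], with $h=500$ km, $\phi_e=45^\circ$, $K=50$ and $R_E=6371$ km. Equation (2) gives $\psi\approx4.03^\circ$ and $\psi'\approx1.81^\circ$. The text of [1] does not specify the inclination, so we list several.

| Inclination | Necessary: $G_1(I,\psi)$ | Sufficient: $G_1(I,\psi')$ | Latitude used |
|---|---|---|---|
| $53^\circ$ | 5 | 7 | $51.2^\circ$ |
| $70^\circ$ | 4 | 6 | $68.2^\circ$ |
| $97.6^\circ$ | 3 | 4 | $80.6^\circ$ |
| All, by [7] | 23 | 50 | $0^\circ$ |

The GSs of [1] are in Beijing, Berlin, Cape Town, Rio de Janeiro, Sydney and Toronto. By (1) with $\theta=\psi$, they serve a $53^\circ$ ring for about $9.5$, $18.4$, $7.9$, $6.4$, $7.9$ and $11.4$ percent of the day. Each such ring is therefore disconnected at least $38\%$ of the time, whereas seven GSs placed by Proposition 1 leave no outage. These figures ignore geography, although any GS may be moved to its antipode.

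## VI. Conclusion

Ring aggregation turns the design of the ground segment into a covering problem for great circles. We solved it exactly for one shell, and with the exact leading constant for many links and arbitrary inclinations. For any number of links, capacity gives the answer within a double logarithm, and some unbounded loss is necessary. The exact order of that loss and the effect of restrictions on GS sites remain open.

## Appendix

### A. Preliminaries

Write $\mathcal E(\rho,\rho')=\iint|v-u|^{-1/2}\,d\rho(u)\,d\rho'(v)$. This Riesz kernel is positive definite, so $\mathcal E$ satisfies the Cauchy–Schwarz inequality. The first lemma is standard potential theory, proved here to fix the constant.

**Lemma 1.** *Let $V=\sin^2I$. There are measures $\mu,\nu$ on $V$, each of mass $\mathcal C(I)$, such that*

$$
\int\kappa(v-u)\,d\mu(u)\le1\quad\text{for all }v,\qquad
\int\kappa(v-u)\,d\nu(v)\le1\quad\text{for all }u.
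$$

*The first integral equals $1$ if $[v-\eta,v]\subseteq V$ for some $\eta>0$. Neither measure has atoms, and $\mathcal E(\mu,\mu)\le\pi\,\mathcal C(I)$.*

*Proof:* Let $Z_t=z+B(t)$, and let $\mathbb M$ be the product of Lebesgue measure in $z$ and Wiener measure. Under $\mathbb M$, the process $Z$ is stationary and reversible. Put $\tau=\inf\{t\in V:Z_t=0\}$, so that $\mathbb M(\tau<\infty)=\mathbb E|B(V)|$. Define $\mu(du)=\sqrt{\pi/8}\,\mathbb M(\tau\in du)$. In particular, $\mu([0,\sin^2\lambda])=\mathcal C(I\cap[0,\lambda])$.

For $v\ge0$, the strong Markov property gives

$$
2\varepsilon=\int_{u<v}\mathbb P(|B(v-u)|\le\varepsilon)\,\mathbb M(\tau\in du)+\mathbb M(|Z_v|\le\varepsilon,\ \tau\ge v).
$$

Divide by $2\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence, the integral term tends to $\int\kappa(v-u)\,d\mu(u)$, which is therefore at most $1$. If $[v-\eta,v]\subseteq V$, time reversal bounds the last term by

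$$
2\varepsilon\,\mathbb P(\varepsilon+B\text{ has no zero in }[0,\eta])=o(\varepsilon),
$$

and equality follows. To obtain $\nu$, apply the construction to $1-V$ and reflect. Reversibility preserves the mass.

A bounded potential excludes atoms. Hence $\mathcal E(\mu,\mu)=\pi\iint\kappa(v-u)\,d\mu\,d\mu\le\pi\,\mathcal C(I)$. ∎

**Lemma 2.** *Let $I\subseteq[0,\pi/2-\eta]$ have positive capacity. Draw $\sin^2i$ from $\nu/\mathcal C(I)$, and independently draw $x$ uniformly. Any GS serves this ring with probability at most $(1+O_\eta(\theta))\,\theta/\mathcal C(I)$. Consequently,*

$$
G_k(I,\theta)\ge(1-O_\eta(\theta))\,k\,\mathcal C(I)/\theta .
$$

*Proof:* For small $\theta$ a polar GS serves no such ring, so take $0\le\lambda<\pi/2$. Almost surely $i>0$. Given $i$, the variable $z=\langle\mathbf n,\mathbf g\rangle$ has density $\frac12\kappa(\Delta)$, where

$$
\Delta=\sin^2i\cos^2\lambda-(z+\cos i\sin\lambda)^2 .
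$$

For $z=\sin\zeta$ with $|\zeta|\le\theta$, we have the factorizations

$$
\begin{aligned}
\Delta&=(\cos(\lambda+\zeta)-\cos i)(\cos(\lambda-\zeta)+\cos i),\\
\sin^2i-\sin^2(\lambda+\zeta)&=(\cos(\lambda+\zeta)-\cos i)(\cos(\lambda+\zeta)+\cos i).
\end{aligned}
$$

The two second factors are at least $\sin\eta-\theta$ and differ by at most $2\theta$. By Lemma 1, the unconditional density of $z$ on $[-\sin\theta,\sin\theta]$ is thus at most $(1+O_\eta(\theta))/(2\mathcal C(I))$. Integration proves the first claim. Summing over the GSs proves the second. ∎

### B. Proof of Proposition 1

A polar GS serves nothing. For $0\le\lambda<\pi/2$, service means $a_-\le\cos(x-\xi)\le a_+$, where

$$
a_\pm=\frac{\cos i\sin\lambda\pm\sin\theta}{\sin i\cos\lambda}.
$$

If $\lambda\le i-\theta$, then $[a_-,a_+]\subseteq[-1,1]$, and the served longitudes have measure $2\int_{a_-}^{a_+}(1-z^2)^{-1/2}dz$. The length of this interval and its nonnegative midpoint both increase with $\lambda$. The integrand is even and convex, so the measure increases.

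If $\lambda\ge i-\theta$, then $a_+\ge1$. The derivative of $a_-$ has the sign of $\cos i-\sin\theta\sin\lambda>0$, so the measure does not increase.

The maximum is therefore attained at $\lambda=i-\theta$. By (1), the served set there is one closed arc, of length

$$
b=4\arcsin\sqrt{\sin\theta/(\sin i\cos(i-\theta))}.
$$

Any $k$-fold covering needs $Gb\ge2\pi k$. Conversely, if this inequality holds, every closed arc of length $b$ contains at least $k$ of $G$ equally spaced points. ∎

### C. Proof of Theorem 1

For the lower bound, apply Lemma 2 to $I\cap[0,\pi/2-\eta]$. By subadditivity and (4), its capacity is at least $\mathcal C(I)-\sin\eta$. Then let $\eta\to0$.

For the upper bound, fix $0<\eta<1/4$. The rings with $i\le\eta$ are served $k$ times by $k$ fences of width $\eta$ centered on the equator. These use at most $5k\eta/\theta$ GSs.

Let $V'=\sin^2(I\cap[\eta,\pi/2])$, and let $\mu$ be the measure of Lemma 1 for $I_\eta$. Its potential equals $1$ on $V'$. Take continuous kernels $\kappa_\varepsilon\ge0$ that vanish on $(-\infty,\varepsilon]$ and increase to $\kappa$ as $\varepsilon\downarrow0$. By Dini's theorem, their potentials converge to $1$ uniformly on $V'$. Fix a small $\varepsilon$ and discretize $\mu$. We obtain finitely many points $u_1,\dots,u_J\in[0,1]$ and masses $m_j$, with $\sum_jm_j=\mathcal C(I_\eta)$ and

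$$
\sum_{j:\,v-u_j>\varepsilon}m_j\,\kappa(v-u_j)\ge1-\eta\qquad(v\in V').
$$

These choices do not depend on $k$ or $\theta$.

Place $\lceil(1+2\eta)km_j/\theta\rceil$ equally spaced GSs at latitude $\arcsin\sqrt{u_j}$. Consider a ring with $v=\sin^2i>u_j+\varepsilon$. As a function of $\xi$, expression (1) has two zeros, with slopes $\pm\sqrt{v-u_j}$, and its second derivative is bounded by $1$. The serving longitudes therefore contain two disjoint arcs of length $(2-o(1))\theta/\sqrt{v-u_j}$, uniformly as $\theta\to0$.

An arc contains its proportional share of equally spaced GSs, less at most one. A ring with $v\in V'$ is thus served by at least

$$
(1-o(1))(1+2\eta)(1-\eta)k-2J
$$

GSs. This exceeds $k$ once $\theta$ is small and $k$ is large. Hence

$$
\limsup\theta G_k/k\le(1+2\eta)\,\mathcal C(I_\eta)+5\eta,
$$

and we let $\eta\to0$. ∎

### D. Proof of Theorem 2 and Corollary 1

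The angular distance from a GS to a ring is $1$-Lipschitz in $i$. Therefore $G_k(I,\theta)\ge G_k(I_\theta,2\theta)$, and Lemma 2 gives the lower bound. Since $G_k\le kG_1$, it remains to analyze Algorithm 1. The first step is the usual comparison of tree and Euclidean energies [15].

**Lemma 3.** $|m|\lesssim\mathcal C(I_\theta)$.

*Proof:* Recall that $m=\rho/e$, so $|m|=1/e$. Spread each mass $\rho(Y)$ uniformly over $(\lambda_Y-\theta,\lambda_Y)$, and push the result forward by $\sin^2$ to obtain $\tilde\rho$. Under Assumption 1 this map is bi-Lipschitz, so

$$
\mathcal E(\tilde\rho,\tilde\rho)\lesssim\sum_{Y,Y'}\frac{\rho(Y)\rho(Y')}{\sqrt{\theta+|\lambda_Y-\lambda_{Y'}|}}
\lesssim\sum_{j\le L}2^j\sum_{P,P'}\rho(P)\rho(P')\lesssim e .
$$

Here $P,P'$ range over equal or adjacent nodes of level $j$. The measure $\mu$ of Lemma 1 for $I_\theta$ has potential $1$ almost everywhere with respect to $\tilde\rho$. Hence $\pi/2\le\mathcal E(\mu,\tilde\rho)\lesssim\sqrt{\mathcal C(I_\theta)\,e}$. ∎

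The next lemma is the main step. A fence helps only nodes that lie to its right and are deep enough. An entropy argument shows that these two restrictions together cost only a factor $\log L$.

**Lemma 4.** *The linear program in step 1 has value $O(2^sm(R)\log L)$.*

*Proof:* Let $\mathcal Y$ be the partition of $R$ by $\mathcal Y_s$. The program is feasible because $a(Y,Y)>0$. By duality, it suffices to bound the mass of any measure $\chi$ on $\mathcal Y$ satisfying

$$
\sum_Ya(Q,Y)\chi(Y)\le1\qquad\text{for all }Q.\tag{9}
$$

The terms with $Y\subseteq Q$ give $2^{\ell(Q)}\chi(Q)\le1$. Consequently,

$$
[\chi,\chi]\le2\sum_{Y,Y'}2^{\ell(Y\wedge Y')}\chi(Y)\chi(Y')
\le2|\chi|+4\sum_P\sum_{P'<P''}2^{\ell(P)}\chi(P')\chi(P''),\tag{10}
$$

where $P',P''$ are children of $P$ of positive mass, with $P'$ to the left of $P''$.

Call $(Y,Y')$ *aligned* if $Y$ lies to the left of $Y'$ and $\ell(Y)\le\ell(Y')$. For such a pair, put $j=\ell(Y\wedge Y')$ and choose $t$ with

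$$
2^t-1\le\ell(Y)-j\le2^{t+1}-2 .
$$

Let $Q$ be the ancestor of $Y$ at level $\ell(Y)-2^t+1$. Then $\ell(Q\wedge Y')=j$ and $2\ell(Q)-j\le\ell(Y)\le\ell(Y')$, so $a(Q,Y')=2^j$. For a fixed $Y$, only $O(\log L)$ ancestors arise. By (9),

$$
\sum_{(Y,Y')\text{ aligned}}2^{\ell(Y\wedge Y')}\chi(Y)\chi(Y')\lesssim|\chi|\log L.\tag{11}
$$

Let $\pi_P$ be the law of $\ell(Y)$ when $Y$ is drawn from $\chi$ conditioned on $P$. For children $P'<P''$, let $d$ be the total variation distance between $\pi_{P'}$ and $\pi_{P''}$. Independent draws from $P'$ and $P''$ are aligned with probability $q\ge\frac12-d$. Therefore $1\le4q+16d^2$. Multiply each term of the last sum in (10) by this bound. The part containing $q$ is controlled by (11).

For the part containing $d^2$, let $H$ be entropy in nats, and let $P_c$ range over the children of $P$. Pinsker's inequality and the triangle inequality give

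$$
\begin{aligned}
\chi(P)H(\pi_P)-\sum_c\chi(P_c)H(\pi_{P_c})
&=\sum_c\chi(P_c)\,\mathrm{KL}(\pi_{P_c}\|\pi_P)\\
&\ge\min\{\chi(P'),\chi(P'')\}\,d^2\\
&\ge2^{\ell(P)}\chi(P')\chi(P'')\,d^2 .
\end{aligned}
$$

The last step uses $2^{\ell(P)}\chi(P)\le1$. Each node has at most six pairs of children, and the left sides telescope to $|\chi|H(\pi_R)\le|\chi|\ln(L+1)$. We conclude that $[\chi,\chi]\lesssim|\chi|\log L$.

Finally, let $\rho_R$ and $e_R$ be the minimizer and minimum in (5) for this partition. Then $[\chi,\chi]\ge e_R|\chi|^2$, while (5) and (6) give $2^{-s-1}\le[m,\rho_R]=e_R\,m(R)$. Hence $|\chi|\lesssim(\log L)/e_R\lesssim2^sm(R)\log L$. ∎

*Every ring is served.* Suppose that a $Q$-fence captures a cell of $Y$, and let $j=\ell(Q\wedge Y)$. Expression (1) vanishes at $i=\lambda_Y$, $\lambda=\lambda_Q$, $x-\xi=\sigma$. Since $0\le\lambda_Y-\lambda_Q\le2\cdot4^{-j}$, its second form gives $\sigma\lesssim2^{-j}$. We also have $2^{-\ell(Y)}\le\delta\le2^{-j}$ and $\ell(Y)\ge\ell(Q)$.

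The derivatives of (1) in $x$ and $i$ are bounded by $|x-\xi|$ and $1$, respectively. Throughout the cell, $x-\xi\in[\sigma,\sigma+2\delta]$, so

$$
|\langle\mathbf n,\mathbf g\rangle|\le2\delta(\sigma+2\delta)+2\cdot4^{-\ell(Y)}\le A4^{-\ell(Q)}
$$

for a suitable $A=A(\eta_0)\ge1$. The fence thus serves the whole cell.

If a capturing candidate is discarded, the parent of the cell was captured. By induction on $s$, every captured cell is served by built fences. The final step serves the remaining cells.

*Expected cost.* By (7), the number of candidates capturing a stage-$s$ cell of $Y$ is Poisson with mean $s\sum_Qa(Q,Y)z_Q\ge s$. The cell is therefore uncaptured with probability at most $\exp(-s)$.

A candidate under $R$ captures only cells within $O(2^{-\ell(R)})$ of its longitude, and these have $O(1)$ parents. Captures at stage $s-1$ are independent of the stage-$s$ candidates. Each candidate is thus built with probability $O(\exp(-s))$. A $Q$-fence has $O(4^{-\ell(Q)}/\theta)$ GSs, so Lemma 4 bounds the expected cost of all stages by a constant times

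$$
\sum_{s\ge1}s\exp(-s)\,2^s\,\frac{|m|\log L}{\theta}\lesssim\frac{|m|\log L}{\theta}.
$$

Last-stage nodes are heavy, and their cells are uncaptured with probability at most $1/L$. The final step therefore has expected cost at most a constant times

$$
\frac1{L\theta}\sum_Y2^{-\ell(Y)}\le\frac{2L+2}{L\theta}\,|m| .
$$

Lemma 3 and $L\asymp\log(1/\theta)$ complete the proof of Theorem 2. ∎

*Proof of Corollary 1:* Apply Lemma 2 to $(I_\theta,2\theta)$. If $c$ is small, some inclination in $I_\theta$ has at most half of its longitudes served at angle $2\theta$. The nearest inclination in $I$ has the same property at angle $\theta$. Each GS serves at most two arcs of longitudes, so the unserved set has at most $2G$ components. One of them has length at least $\pi/(2G)$.

Conversely, place $G$ GSs at spacing $\pi/G$ on half of the equator. Every ring has two antipodal points on the equator, and one of them passes over a GS in every period $\pi/(G\omega)$. ∎

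### E. Proof of Theorem 3

We build a set with $T$ widely separated scales. Each scale contributes equally to the mean coverage, but the scales act almost independently and leave gaps. The argument combines a Calderón–Zygmund stopping rule with a curvature estimate, as is common for singular Radon transforms [17].

*1) The inclinations.* Put

$$
J_t=2^{40^t},\qquad R_t=J_t^2,\qquad N_t=J_t/J_{t-1},\qquad D_t=J_tJ_{t-1}.
$$

Define $A_0=\{0,1\}$ and $A_t=\bigcup_{0\le l<N_t}(lD_t+A_{t-1})$. Then $A_t\subset[0,R_t)$ has $J_t$ elements, and

$$
J_{t-1}\sum_{r=1}^{N_t}(rD_t)^{-1/2}\asymp1.\tag{12}
$$

Let $T$ be the largest integer with $R_T^5\le1/\theta$, so that $T\asymp\log\log(1/\theta)$. Take $I=\pi/4+\theta A_T$. The translates of $A_t$ that make up $A_T$ are called *$t$-blocks*.

By (12), $\sum_{y'\in A_T}(1+|y-y'|)^{-1/2}\asymp T$ for every $y\in A_T$. Spread mass $1/J_T$ uniformly over the $\theta$-neighborhood of each point of $I$, and push forward by $\sin^2$. The resulting probability measure $\rho$ has Riesz potential $\asymp W:=T/(J_T\sqrt\theta)$ throughout $\sin^2I_\theta$. With $\mu$ from Lemma 1,

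$$
W\,\mathcal C(I_\theta)\lesssim\mathcal E(\rho,\mu)\lesssim\sqrt{W\,\mathcal C(I_\theta)},
\qquad\text{so}\qquad
\frac{\mathcal C(I_\theta)}{\theta}\lesssim\frac{J_T}{T\sqrt\theta}.\tag{13}
$$

*2) Rescaling.* Suppose that $G$ GSs serve all rings. Measure longitudes in units of $2\sqrt\theta$, and write $i=\pi/4+\theta y$ and $\lambda=\pi/4+\theta u$. Let $\Lambda$ be the largest multiple of $R_T$ not exceeding $\theta^{-1/2}$. Cut the circle of longitudes opposite the window $[0,\Lambda)$.

Give $\Omega=[0,\Lambda)\times A_T$ the product of Lebesgue and counting measure. Thus $|\Omega|\asymp J_T/\sqrt\theta$.

If a GS serves $(x,y)\in\Omega$ with $|x-\xi|\le R_T$, then (1) gives $|y-u|\lesssim R_T^2$. Taylor expansion yields $\langle\mathbf n,\mathbf g\rangle/\theta=y-u-(x-\xi)^2+O(\theta R_T^4)$, so

$$
|y-u-(x-\xi)^2|\le2.\tag{14}
$$

Now consider *distant* service, with $|x-\xi|>R_T$. Service forces $0\le\lambda\le i+\theta$, and hence an unscaled longitude difference of at most $2\pi/3$. In the scaled variable, $\langle\mathbf n,\mathbf g\rangle/\theta$ then has slope $\gtrsim R_T$ on each of its two monotone branches. Distant service therefore covers measure $O(J_T/R_T)=O(1)$ per GS.

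A GS has a *$t$-hit* at $(x,y)$ if (14) holds and $R_{t-1}<|x-\xi|\le R_t$. For $t=0$ we omit the lower bound.

*3) Irregular hits.* A *$t$-box* is a set

$$
[aR_t,(a+1)R_t)\times[y_0-2R_t^2,\ y_0+2R_t^2]
$$

in the $(\xi,u)$-plane, where $a\in\mathbb Z$ and $y_0$ is the first point of a $t$-block. The $t$-boxes are disjoint, and each $(t-1)$-box lies in a $t$-box. If a GS has a hit of order at most $t$ at $(x,y)$, then it lies in a $t$-box of the block containing $y$. Two bounds follow.

- All hits of order at most $t$ from one $t$-box lie in a set of measure at most $3R_tJ_t$.
- The $t$-hits of one GS have measure $O(1)$. This is clear for $t=0$. For $t\ge1$, their length on each $y$ is $O(1/\max\{R_{t-1},|y-u|^{1/2}\})$. The two $(t-1)$-blocks nearest $u$ contribute $O(1/J_{t-1})$, and (12) bounds the rest.

Call a $t$-box *crowded* if it contains more than $c_0R_tJ_t$ GSs, where $c_0$ is a small absolute constant. For $t\ge1$, a $t$-hit at $(x,y)$ is *regular* if its GS lies in an uncrowded $(t-1)$-box whose block does not contain $y$. All other hits are irregular.

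Irregular hits cover measure $O(G)$. To see this, assign to each GS the largest $\tau\le T$ for which it does not lie in an uncrowded $\tau$-box, with $\tau=-1$ if there is none.

- If the GS has a hit of order at most $\tau$, it lies in a crowded $\tau$-box that is maximal among crowded boxes. Maximal crowded boxes are disjoint, so all such hits together cover at most $3G/c_0$.
- Its hits of order $\tau+1$ cover $O(1)$.
- For $t\ge\tau+2$, its $t$-hits are irregular only on its own $(t-1)$-block. These cover $O(1/J_{t-1})$, which is summable in $t$.

*4) Regular hits.* A *$t$-segment* is a set $[a/R_t,(a+1)/R_t)\times\{y\}\subset\Omega$ with $a\in\mathbb Z$. Let $E_t$ be the union of the $t$-segments containing a regular $t$-hit. Let $q_t(x,y)$ be the density of $E_t$ in the $(t-1)$-segment containing $(x,y)$.

**Lemma 5.** *For $1\le t\le T$, there is a function $p_t:\Omega\to[0,1/4]$, constant on $0$-segments, with $\int p_t\lesssim G$ and the following property. The set $F_t=\{q_t>p_t+1/R_{t-1}\}$ has measure $O(G/R_{t-1})$.*

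*Proof:* Write $P=R_{t-1}$, $J=J_{t-1}$, $D=D_t$ and $N=N_t$. Note that $P\ge4$ and $D\ge P^{20}$. Work in one $t$-block. Let $S_l$ be the GSs in the uncrowded $(t-1)$-boxes of its $l$-th sub-block, and let $G'$ be their total number. The numbers $G'$ for different $t$-blocks sum to at most $G$.

Consider a regular $t$-hit from $S_{l'}$ on sub-block $l$. By (14), $r=l-l'\ge1$ and $|(x-\xi)^2-rD|\le3P^2$. Thus $x$ is within $1/P$ of $\xi\pm\sqrt{rD}$. For a fixed GS and a fixed $y$, the $t$-segments containing such hits have total length $O((rD)^{-1/2})$, because $1/R_t\le(ND)^{-1/2}$.

Put $\varphi(x)=P\max\{3-P|x|,0\}$ and $f_l(x)=\sum_{S_l}\varphi(x-\xi)$, with $f_l=0$ outside $0\le l<N$. For $y$ in sub-block $l$, we obtain

$$
q_t(x,y)\le C_1(\mathcal Tf)_l(x),\qquad
(\mathcal Tf)_l(x)=\sum_{r=1}^N\sum_\pm\frac{f_{l-r}(x\pm\sqrt{rD})}{\sqrt{rD}},\tag{15}
$$

where $C_1$ is an absolute constant.

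Let $\bar f_l(x)$ be the average of $f_l$ over $[x-P,x+P]$. On each $0$-segment, define $p_t$ as the supremum of $C_1(\mathcal T\bar f)_l$. For $|x'-x|\le1$,

$$
\bar f_l(x')\lesssim P^{-1}\,\#\{(\xi,u)\in S_l:|x-\xi|\le2P\}\lesssim c_0J .
$$

By (12), $p_t\lesssim c_0$, so $p_t\le1/4$ if $c_0$ is small. Integrating the middle expression and using (12) again gives $\int p_t\lesssim G'$ over this block.

It remains to bound $\mathcal T(f-\bar f)$. On $\mathbb Z\times\mathbb R$, the map $f\mapsto\mathcal T(f-\bar f)$ has Fourier multiplier

$$
\Big(1-\frac{\sin P\zeta}{P\zeta}\Big)\sum_{r=1}^N\sum_\pm(rD)^{-1/2}\exp\!\big(\sqrt{-1}\,(\alpha r\pm\zeta\sqrt{rD})\big).
$$

We use van der Corput's second-derivative estimate [18, Thm. 2.2]: if $|\Psi''|\asymp\beta$ on an interval of length at most $H$, where $H\ge1$, then

$$
\Big|\sum_r\exp(\sqrt{-1}\,\Psi(r))\Big|\lesssim H\beta^{1/2}+\beta^{-1/2},
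$$

the sum being over the integers of that interval. On $H\le r<2H$ we have $\beta\asymp|\zeta|D^{1/2}H^{-3/2}$. By partial summation, this range contributes

$$
O\big(|\zeta|^{1/2}(DH)^{-1/4}+|\zeta|^{-1/2}D^{-3/4}H^{1/4}\big).
$$

Sum over dyadic $H\le N\le D$. The first factor of the multiplier is $O(\min\{1,P|\zeta|\})$, so the whole multiplier is $O(D^{-1/4}(P+|\zeta|))$.

At most $O(P^2)$ of the translates of $\varphi$ in $f_l$ overlap at any point. Plancherel's theorem therefore gives

$$
\sum_l\|(\mathcal T(f-\bar f))_l\|_2^2\lesssim D^{-1/2}\sum_l\big(P^2\|f_l\|_2^2+\|f_l'\|_2^2\big)\lesssim D^{-1/2}P^5G'.
$$

On $F_t$, inequality (15) implies $C_1\mathcal T(f-\bar f)>1/P$. By Chebyshev's inequality, the part of $F_t$ in this block has measure $O(JP^7D^{-1/2}G')=O(G'/P)$. ∎

*5) Counting the remaining points.* Remove the sets $E_t\setminus F_t$ from $\Omega$ for $t=1,\dots,T$ in turn, and call the remainder $Z$. Before step $t$, the remainder is a union of $(t-1)$-segments. Step $t$ removes from each of them a fraction at most $p_t+1/R_{t-1}\le1/2$.

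Put $\varepsilon=G/|\Omega|$. Each $p_t$ is constant on $0$-segments, so Lemma 5 and Jensen's inequality give

$$
|Z|\ge\int_\Omega\prod_{t=1}^T\Big(1-p_t-\frac1{R_{t-1}}\Big)
\ge\int_\Omega\exp\Big(-1-2\sum_tp_t\Big)
\ge|\Omega|\exp(-1-C\varepsilon T).
$$

Every point of $Z$ is served. It must therefore receive distant service, carry an irregular hit, or lie in some $F_t$. Hence $|Z|\lesssim G=\varepsilon|\Omega|$.

We conclude that $\exp(-C\varepsilon T)\lesssim\varepsilon$, which forces $\varepsilon\gtrsim(\log T)/T$. By (13),

$$
G\gtrsim\frac{J_T}{\sqrt\theta}\cdot\frac{\log T}{T}\gtrsim\frac{\mathcal C(I_\theta)}{\theta}\,\log\log\log\frac1\theta .\qquad∎
$$
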